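\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\um}{\underline{m}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\DeclareMathOperator{\tr}{tr}

\title{Kernel estimates of spectral densities of sample covariance
matrices: A short proof of consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jing, Pan, Shao and Zhou showed that kernel estimators of the limiting
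spectral density of general sample covariance matrices are uniformly
consistent. We give a short proof that needs no rate of convergence to
the limiting distribution. The proof also lowers the moment condition
from sixteen to four, as they conjectured, admits smaller bandwidths and
gives almost sure convergence.
\end{abstract}

\section{Introduction}

Let $\bX_n=(X_{ij})$ be a $p\times n$ matrix of i.i.d.\ real random
variables with mean zero and variance one, and let $\bT_n$ be a nonrandom
symmetric nonnegative definite matrix of order $p$. The sample covariance
matrix with population covariance $\bT_n$ and its companion are
\[
\bA_n=\frac1n\bT_n^{1/2}\bX_n\bX_n^T\bT_n^{1/2},\qquad
\bB_n=\frac1n\bX_n^T\bT_n\bX_n .
\]
They have the same nonzero eigenvalues. We write $F^{\bC}$ for the
empirical distribution function of the eigenvalues of a symmetric matrix
$\bC$. The Stieltjes transform of a distribution function $F$ is
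$\int(t-z)^{-1}\,dF(t)$, for $z\in\Cp=\{z:\Im z>0\}$.

Assume that $c_n=p/n\to c\in(0,\infty)$ and that $H_n=F^{\bT_n}$ converges
weakly to a distribution $H$. Put
\begin{equation}\label{Phi}
\Phi(w)=-\frac1w+c\int\frac{t\,dH(t)}{1+tw},\qquad w\in\Cp .
\end{equation}
Two classical facts describe the limiting spectrum. The first is due to
Mar\v{c}enko and Pastur \cite{MP}, Yin \cite{Yin} and Silverstein
\cite{Sil}. The second is part of Theorem 1.1 of Silverstein and Choi
\cite{SC}.
\begin{itemize}
\item[(F1)] With probability one, $F^{\bA_n}$ and $F^{\bB_n}$ converge
weakly to nonrandom distributions $F_{c,H}$ and $\underline F_{c,H}$. For
$z\in\Cp$, the Stieltjes transform $\um(z)$ of $\underline F_{c,H}$ is the
only $w\in\Cp$ with $\Phi(w)=z$.
\item[(F2)] The function $\um$ extends continuously to
$\Cp\cup(\mathbb R\setminus\{0\})$. On $(0,\infty)$, the distribution
$F_{c,H}$ has the continuous density $f_{c,H}(x)=\Im\um(x)/(c\pi)$.
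\end{itemize}

The density $f_{c,H}$ is rarely available in closed form. Jing, Pan, Shao
and Zhou \cite{JPSZ} estimated it by smoothing the sample eigenvalues with
a kernel, and their main theorem says that this estimator is uniformly
consistent. Pan, Shao and Zhou \cite{PSZ} went on to a central limit
theorem under further conditions, and Zhou \cite{Zhou} treated Wigner
matrices.

Our purpose is to give a short proof of the consistency theorem. Facts
(F1) and (F2), which define the function being estimated and are also the
starting point of \cite{JPSZ}, are the only results of random matrix
theory that we use without proof.

\section{Methodology and main results}

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\bA_n$, let
$\mu_n=p^{-1}\sum_k\delta_{\lambda_k}$ and let $\bar\mu_n=E\mu_n$. Given a
kernel $K$ and a bandwidth $h=h(n)>0$, write $K_h(u)=h^{-1}K(u/h)$. The
estimator of \cite{JPSZ}, modeled on that of Rosenblatt \cite{Ros} and
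Parzen \cite{Par}, is
\begin{equation}\label{est}
f_n(x)=\frac1{ph}\sum_{k=1}^pK\Bigl(\frac{x-\lambda_k}{h}\Bigr)
=K_h*\mu_n(x).
\end{equation}
As in \cite{JPSZ}, the kernel is an integrable, absolutely continuous
function, not necessarily nonnegative, with
\begin{equation}\label{K}
\sup_u|K(u)|<\infty,\quad \lim_{|u|\to\infty}|uK(u)|=0,\quad
\int K(u)\,du=1,\quad \int|K'(u)|\,du<\infty .
\end{equation}

\begin{theorem}\label{th1}
Let $K$ satisfy \eqref{K}, and let
\begin{equation}\label{band}
h\to0,\qquad nh^2/\log n\to\infty .
\end{equation}
Let the $X_{ij}$ be i.i.d.\ with $EX_{11}=0$, $EX_{11}^2=1$ and
$EX_{11}^4<\infty$, and let $c_n\to c\in(0,\infty)$. Let the $\bT_n$ be
nonrandom, symmetric and nonnegative definite, with bounded spectral norms
and $H_n\to H$ weakly. Then, for all $0<a<b<\infty$,
\begin{equation}\label{concl}
\sup_{x\in[a,b]}|f_n(x)-f_{c,H}(x)|\longrightarrow0
\end{equation}
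almost surely.
\end{theorem}

\begin{remark}
Theorem 1 of \cite{JPSZ} asserts \eqref{concl} in probability when, in
addition, $EX_{11}^{16}<\infty$, $nh^{5/2}\to\infty$, $c<1$, $\bT_n$ is
positive definite and $[a,b]$ is the support of $F_{c,H}$. Since
$nh^{5/2}\to\infty$ gives $nh^2\ge n^{1/5}$ for large $n$, that theorem is
contained in Theorem \ref{th1}, endpoints of the support included. So is
the conjecture in Remark 1 of \cite{JPSZ} that four moments suffice.
\end{remark}

One more lemma removes the logarithm, if we ask only for convergence in
probability. The result contains Theorem 2 of \cite{JPSZ}, which requires
$\bT_n=\bI$ and twelve moments.

\begin{theorem}\label{th2}
If \eqref{band} is replaced in Theorem \ref{th1} by $h\to0$ and
$nh^2\to\infty$, then \eqref{concl} holds in probability.
\end{theorem}

The proof in \cite{JPSZ} rests on the rate
$E\sup_x|F^{\bA_n}(x)-F_{c_n,H_n}(x)|=O(n^{-2/5})$, obtained there by the
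Berry--Esseen method of Bai \cite{Bai} and G\"otze and Tikhomirov
\cite{GT}. See Bai, Hu and Zhou \cite{BHZ} for later rates of this kind.
That route needs a bootstrap on the unknown distance, a priori bounds on
the denominators in the resolvent expansion, higher moment estimates and a
quantitative stability bound for the equation $\Phi(w)=z$. The density of
$F_{c_n,H_n}$ must then be compared with $f_{c,H}$. The local laws of
Knowles and Yin \cite{KY} and their recent extensions \cite{FMPW,MM} reach
much smaller scales, but they use regularity of the limiting spectrum and
stronger concentration assumptions, and their proofs are longer.

We avoid all of these steps, and we neither use nor recover the rate. In
its place we prove a qualitative statement about the mean of a single
estimator. Let $P_v(u)=v/\{\pi(u^2+v^2)\}$ be the Poisson kernel, so that
$\pi P_v*\mu_n(x)$ is the imaginary part of the Stieltjes transform of
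$F^{\bA_n}$ at $x+iv$. That this is a special case of \eqref{est} is well
known; see, for example, \cite{Zhou}.

\begin{theorem}\label{th3}
Let $X_{ij}$, $c_n$ and $\bT_n$ be as in Theorem \ref{th1}. If
$x_n\to x>0$, $v_n\to0$ and $\sqrt n\,v_n\to\infty$, then
\[
P_{v_n}*\bar\mu_n(x_n)\longrightarrow f_{c,H}(x).
\]
\end{theorem}

Theorem \ref{th3} follows from one second moment computation and the
intermediate value theorem. The whole proof of Theorem \ref{th1} is in
Sections \ref{s31} and \ref{s4}. Section \ref{s32} serves only
Theorem \ref{th2}.

\section{Proofs of Theorems \ref{th1} and \ref{th2}}

From now on, $M$ is a constant that does not depend on $n$ and may change
from line to line. We drop the index $n$ from matrices, and write
$\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Let
$\bs_1,\dots,\bs_n$ be the columns of $\bS=n^{-1/2}\bT^{1/2}\bX$, so that
$\bA=\sum_j\bs_j\bs_j^T$ and $\bB=\bS^T\bS$. For $z=x+iv\in\Cp$, put
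\[
\bG=(\bA-z\bI)^{-1},\qquad
\bG_j=(\bA-\bs_j\bs_j^T-z\bI)^{-1},\qquad
\bR=(\bB-z\bI)^{-1}.
\]

We use three standard inequalities. Let $Y$ be a bounded function of the
independent vectors $\bs_1,\dots,\bs_n$. If $Y$ is real and changes by at
most $d$ when one vector is replaced, McDiarmid's inequality
\cite[Theorem 6.2]{BLM} gives
\begin{equation}\label{McD}
\Pr(|Y-EY|>t)\le2\exp\{-2t^2/(nd^2)\}.
\end{equation}
If $Y_j$ is any function of the vectors other than $\bs_j$, the
Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives
\begin{equation}\label{ES}
E|Y-EY|^2\le\sum_{j=1}^nE|Y-Y_j|^2 .
\end{equation}
Finally, for a nonrandom complex matrix $\bC$,
\begin{equation}\label{QF}
E|\bs_j^T\bC\bs_j-n^{-1}\tr\bT\bC|^2
\le Mn^{-2}\|\bT^{1/2}\bC\bT^{1/2}\|_F^2 .
\end{equation}
Indeed, with $(d_{kl})=n^{-1}\bT^{1/2}\bC\bT^{1/2}$, the left side equals
$(EX_{11}^4-1)\sum_k|d_{kk}|^2+\sum_{k<l}|d_{kl}+d_{lk}|^2$.

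\subsection{Proof of Theorem \ref{th1}}\label{s31}

A deterministic lemma takes us from the Poisson kernel to any other
kernel. Recall that functions $g_n$ converge locally uniformly on
$(0,\infty)$ to a continuous function $f$ if and only if
$g_n(x_n)\to f(x)$ whenever $x_n\to x>0$.

\begin{lemma}\label{lem1}
Let $\sigma_n$ be probability measures on $\mathbb R$, let $f$ be
continuous on $(0,\infty)$ and let $h\to0$. If $P_{yh}*\sigma_n\to f$
locally uniformly on $(0,\infty)$ for every $y>0$, then
$K_h*\sigma_n\to f$ locally uniformly on $(0,\infty)$ for every $K$
satisfying \eqref{K}.
\end{lemma}

\begin{proof}
Fix $x_n\to x>0$, and let $\nu_n$ be the image of $h^{-1}\sigma_n$ under
$t\mapsto(x_n-t)/h$. Then $K_h*\sigma_n(x_n)=\int K\,d\nu_n$ and
\begin{equation}\label{zoom}
P_y*\nu_n(u)=P_{yh}*\sigma_n(x_n-uh)\longrightarrow f(x),
\qquad u\in\mathbb R,\ y>0 .
\end{equation}
In particular, the measures $(1+t^2)^{-1}d\nu_n(t)$ have bounded mass, so
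they are weakly relatively compact on the circle
$\mathbb R\cup\{\infty\}$. The functions $t\mapsto\pi(1+t^2)P_y(u-t)$ are
continuous on this circle. Under the Cayley transform they are the Poisson
kernels of the disc, so their integrals determine a finite measure. By
\eqref{zoom}, the only limit point is $f(x)(1+t^2)^{-1}dt$. Hence, for
every integer $N\ge1$,
\begin{equation}\label{center}
\int_{|u|\le N}K\,d\nu_n\longrightarrow f(x)\int_{-N}^NK(u)\,du .
\end{equation}

To bound the tails, put $L=x/(2h)$. For large $n$ and all $|k|\le L$,
\[
\nu_n([k-1,k+1])\le2\pi P_1*\nu_n(k)=2\pi P_h*\sigma_n(x_n-kh)\le M,
\]
by the uniform convergence on $[x/4,2x]$. On an interval $J$ of length
one, $\sup_J|K|\le\int_J(|K|+|K'|)$. We use these two bounds for
$N<|u|\le L$, and the total mass $\nu_n(\mathbb R)=1/h$ for $|u|>L$. This
gives
\[
\int_{|u|>N}|K|\,d\nu_n\le M\int_{|u|>N}(|K|+|K'|)\,du
+\frac2x\sup_{|u|>L}|uK(u)| .
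\]
The right side tends to zero as $n\to\infty$ and then $N\to\infty$.
Together with \eqref{center}, this shows that $\int K\,d\nu_n\to f(x)$.
\end{proof}

We can now prove Theorem \ref{th1}. Since $h\to0$ and $nh^2\to\infty$,
Theorem \ref{th3} shows that
\begin{equation}\label{mean}
P_{yh}*\bar\mu_n\to f_{c,H}\quad
\text{locally uniformly on $(0,\infty)$, for every $y>0$.}
\end{equation}
By Lemma \ref{lem1}, $Ef_n=K_h*\bar\mu_n\to f_{c,H}$ uniformly on $[a,b]$.

It remains to compare $f_n$ with its mean. Let
$\Delta_n=\sup_x|F^{\bA}(x)-EF^{\bA}(x)|$. Integrating by parts as in
\cite{JPSZ}, we get
\begin{equation}\label{parts}
\sup_x|f_n(x)-Ef_n(x)|\le\frac{\Delta_n}{h}\int|K'(u)|\,du .
\end{equation}
We bound $\Delta_n$ by the argument of Guntuboyina and Leeb \cite{GL}. By
interlacing, replacing one $\bs_j$ changes $F^{\bA}(x)$ and $F^{\bA}(x-)$
by at most $1/p$. By monotonicity, $\Delta_n$ is at most $1/n$ plus the
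largest deviation of these two variables from their means at the
$k/n$-quantiles of $\bar\mu_n$, $1\le k<n$. So \eqref{McD} gives, for
every $\varepsilon>0$,
\[
\Pr(\Delta_n>n^{-1}+\varepsilon h)\le4n\exp(-2c_n^2\varepsilon^2nh^2).
\]
This is summable by \eqref{band}, and $nh\to\infty$. Therefore
$\Delta_n/h\to0$ almost surely, and \eqref{parts} finishes the proof.
\qed

\subsection{Proof of Theorem \ref{th2}}\label{s32}

Only the fluctuation bound has to be improved. The next lemma combines the
logarithmic form of the rank one perturbation, used in Section 2 of
\cite{PSZ}, with Shcherbina's idea \cite{Shc} of integrating a variance
bound along a horizontal line.

\begin{lemma}\label{lem2}
For all $v>0$, we have
$E\sup_x|P_{2v}*(\mu_n-\bar\mu_n)(x)|^2\le M/(n^2v^4)$, with $M$
independent of $v$.
\end{lemma}

\begin{proof}
We may assume that $\bT\ne0$. With $z=x+iv$, let
$\Theta(x)=\sum_k\arg(\lambda_k-z)$, where each argument lies in
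$(-\pi,0)$. Then $\Theta'=-\pi p\,P_v*\mu_n$. Define $\Theta_j$ in the same
way from $\bA-\bs_j\bs_j^T$, and put $q_j=\bs_j^T\bG_j\bs_j$ and
$g_j=n^{-1}\tr\bT\bG_j$. We have $\Im q_j\ge0$, $\Im g_j>0$ and
$\det\bG_j/\det\bG=1+q_j$. It follows that
\[
\Theta-\Theta_j=\arg(1+q_j)\in[0,\pi],
\]
because the two sides agree modulo $2\pi$, are continuous in $x$ and
vanish as $x\to-\infty$.

The angle between nonzero complex numbers $\alpha$ and $\beta$ is at most
$\pi|\alpha-\beta|/|\beta|$. Also, by \eqref{QF},
\[
E(|q_j-g_j|^2\mid\bG_j)\le Mn^{-2}\tr\bT\bG_j\bG_j^*
=\frac{M\,\Im g_j}{nv}.
\]
Thus \eqref{ES}, with $Y_j=\Theta_j+\arg(1+g_j)$, yields
\[
E|\Theta(x)-E\Theta(x)|^2
\le\frac M{nv}\sum_{j=1}^nE\frac{\Im g_j}{|1+g_j|^2}
=\frac M{nv}\sum_{j=1}^nE\,\Im\psi_j(x+iv),
\]
where $\psi_j=g_j/(1+g_j)$. The analytic function $\psi_j$ maps $\Cp$ into
itself, and $-iy\psi_j(iy)\to n^{-1}\tr\bT$ as $y\to\infty$. By the
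Nevanlinna representation, it is the Stieltjes transform of a positive
measure of mass $n^{-1}\tr\bT$. Hence
$\int\Im\psi_j(x+iv)\,dx=\pi n^{-1}\tr\bT\le M$, and
\[
E\int|\Theta(x)-E\Theta(x)|^2\,dx\le M/v .
\]
Since $P_{2v}=P_v*P_v$, we have
$\pi p\,P_{2v}*(\mu_n-\bar\mu_n)=-P_v'*(\Theta-E\Theta)$. The lemma follows
from the Cauchy--Schwarz inequality and $\int|P_v'|^2\le M/v^3$.
\end{proof}

To prove Theorem \ref{th2}, take $v=h^{1/2}n^{-1/4}$, so that
$nv^2\to\infty$ and $v/h\to0$. By Lemma \ref{lem2}, every subsequence has a
further subsequence along which, almost surely,
$P_{2v}*(\mu_n-\bar\mu_n)\to0$ uniformly. On this event
$P_{yh}*(\mu_n-\bar\mu_n)\to0$ uniformly for every $y>0$, because
$P_{yh}=P_{yh-2v}*P_{2v}$ for large $n$. In view of \eqref{mean}, Lemma
\ref{lem1} applies with $\sigma_n=\mu_n$. So \eqref{concl} holds almost
surely along the further subsequence, and hence in probability along the
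whole sequence. \qed

\section{Proof of Theorem \ref{th3}}\label{s4}

\subsection{Summary of the argument}

Let $w_n(z)=n^{-1}E\tr\bR\in\Cp$, and let $\Phi_n$ be the function
\eqref{Phi} with $c_n,H_n$ in place of $c,H$. From $\bG\bS=\bS\bR$ we get
$\bS^T\bG\bS=\bI+z\bR$. The diagonal entries and the trace of this
identity read
\begin{equation}\label{GR}
\bs_j^T\bG\bs_j=1+zR_{jj},\qquad p+z\tr\bG=n+z\tr\bR .
\end{equation}
With $z_n=x_n+iv_n$, the second equality gives
\[
c_n\pi\,P_{v_n}*\bar\mu_n(x_n)=\Im w_n(z_n)+(1-c_n)\Im(1/z_n).
\]
The last term tends to zero. By (F2), it is therefore enough to prove that
\begin{equation}\label{goal}
\Im w_n(z_n)\longrightarrow\Im\um(x).
\end{equation}

We first show that $\Phi_n(w_n(z))$ is close to $z$ wherever $\Im w_n(z)$
is not small. At such points compactness identifies the limit of $w_n$.
Where $\Im w_n$ is small the equation may be unstable, but we do not need
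it there. If $\Im\um(x)=0$, a small imaginary part is just what
\eqref{goal} asserts. If $\Im\um(x)>0$, then $\Im w_n$ cannot become small
on the way from $x_n+i$ down to $z_n$ without crossing a fixed positive
level, and at that level its limit is known.

\subsection{An approximate equation for $w_n(z)$}

The comparison with $(\bI+w\bT)^{-1}$ below comes from Silverstein
\cite{Sil}. Identity \eqref{id} is a form of (5.2) in Bai and Silverstein
\cite{BS}, which is also used in \cite{JPSZ}. We do not expand the factors
$R_{jj}$, and for this reason no a priori bound is needed.

\begin{lemma}\label{lem3}
Let $z$ lie in a fixed compact subset of $\{\Re z>0\}$, with
$v=\Im z\ge n^{-1/2}$. Then $w=w_n(z)$ satisfies, with $M$ independent
of $z$,
\[
|\Phi_n(w)-z|\le\frac{M}{\sqrt n\,v}\Bigl(1+\frac1{\Im w}\Bigr).
\]
\end{lemma}

\begin{proof}
For real $t$ we have $|1+tw|=|w|\,|t+1/w|\ge\Im w/|w|$. So the nonrandom
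matrix $\bQ=(\bI+w\bT)^{-1}$ satisfies
\begin{equation}\label{Q}
\|\bQ\|\le|w|/\Im w .
\end{equation}
Put
\[
r=n^{-1}\tr\bR,\qquad \tau=n^{-1}\tr\bT\bQ\bG,\qquad
\xi_j=\bs_j^T\bQ\bG_j\bs_j-\tau .
\]
The resolvent identity $\bG_j-\bG=\bG_j\bs_j\bs_j^T\bG$ and \eqref{GR} give
$\bG\bs_j=-zR_{jj}\bG_j\bs_j$. Hence
\[
\bI+z\bG=\bG\bA=-z\sum_{j=1}^nR_{jj}\bG_j\bs_j\bs_j^T .
\]
Multiply on the left by $\bQ=\bI-w\bT\bQ$, apply $n^{-1}\tr$ and use
\eqref{GR} again. The result is
\[
1+zr-\frac wn\tr\bT\bQ-zw\tau=-zr\tau-\frac zn\sum_{j=1}^nR_{jj}\xi_j .
\]
Since $Er=w$ and $n^{-1}\tr\bT\bQ=\Phi_n(w)+1/w$, taking expectations gives
\begin{equation}\label{id}
w\{\Phi_n(w)-z\}=zE\{(r-Er)(\tau-E\tau)\}
+\frac zn\sum_{j=1}^nE(R_{jj}\xi_j).
\end{equation}

The matrix $\bG-\bG_j$ has rank at most one and norm at most $2/v$. Thus,
for every matrix $\bC$,
\begin{equation}\label{rank}
|\tr\bC(\bG-\bG_j)|\le2\|\bC\|/v,\qquad \|\bG-\bG_j\|_F\le2/v .
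\end{equation}
As $r-n^{-1}\tr\bG$ is nonrandom, \eqref{ES} and \eqref{rank} give
\[
E|r-Er|^2\le\frac4{nv^2},\qquad
E|\tau-E\tau|^2\le\frac{M\|\bQ\|^2}{nv^2}.
\]
So the first term on the right of \eqref{id} has modulus at most
$M\|\bQ\|/(nv^2)\le M\|\bQ\|/(\sqrt n\,v)$.

For the second term, the identity $\|\bR\|_F^2=\Im\tr\bR/v$ gives
\begin{equation}\label{Rjj}
\frac1n\sum_{j=1}^nE|R_{jj}|^2\le\frac1nE\|\bR\|_F^2=\frac{\Im w}{v}.
\end{equation}
Write $\xi_j=(\bs_j^T\bQ\bG_j\bs_j-n^{-1}\tr\bT\bQ\bG_j)
+n^{-1}\tr\bT\bQ(\bG_j-\bG)$. Apply \eqref{QF} conditionally on $\bG_j$,
then \eqref{rank}, and then $\|\bG\|_F^2\le\|\bR\|_F^2+p/|z|^2$. Since
$n^{-1/2}\le v\le M$, we obtain
\begin{equation}\label{xi}
E|\xi_j|^2\le\frac{M\|\bQ\|^2}{n^2}\Bigl(E\|\bG\|_F^2+\frac1{v^2}\Bigr)
\le M\|\bQ\|^2\,\frac{1+\Im w}{nv}.
\end{equation}
By \eqref{Rjj}, \eqref{xi} and the Cauchy--Schwarz inequality, the second
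term has modulus at most $M\|\bQ\|(1+\Im w)/(\sqrt n\,v)$. Now divide
\eqref{id} by $w$ and use \eqref{Q}.
\end{proof}

\subsection{Convergence of $\Im w_n(z_n)$}

The next lemma adapts to $w_n$ the subsequence arguments applied to exact
solutions in \cite{SC} and in Lemma 2 of \cite{JPSZ}.

\begin{lemma}\label{lem4}
Suppose that, along a subsequence, $\zeta_n\to\zeta$ with $\Re\zeta>0$,
$\sqrt n\,\Im\zeta_n\to\infty$ and $\Im w_n(\zeta_n)\ge\varepsilon$ for a
fixed $\varepsilon>0$. Then $w_n(\zeta_n)\to\um(\zeta)$ along that
subsequence.
\end{lemma}

\begin{proof}
Put $\omega_n=w_n(\zeta_n)$. By Lemma \ref{lem3},
$\Phi_n(\omega_n)\to\zeta$. Since $\Im\zeta\ge0$ and
$\Im\omega_n\ge\varepsilon$,
\[
c_n\int\frac{t^2\,dH_n(t)}{|1+t\omega_n|^2}
=\frac1{|\omega_n|^2}-\frac{\Im\Phi_n(\omega_n)}{\Im\omega_n}
\le\frac1{|\omega_n|^2}+o(1).
\]
The Cauchy--Schwarz inequality then gives
$|\Phi_n(\omega_n)|\le(1+\sqrt{c_n})/|\omega_n|+o(1)$. As $\zeta\ne0$, the
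sequence $\omega_n$ is bounded.

Let $\omega\in\Cp$ be one of its limit points. The analytic functions
$\Phi_n$ converge to $\Phi$ pointwise and are locally bounded on $\Cp$,
because $|t/(1+tw)|\le1/\Im w$. So they converge locally uniformly, and
$\Phi(\omega)=\zeta$. By (F1), $\Phi$ is not constant, so it is an open
map. Since $\zeta$ lies in the closure of $\Cp$, there are points
$u_k\to\omega$ in $\Cp$ with $\Phi(u_k)\in\Cp$. By (F1) and (F2),
$u_k=\um(\Phi(u_k))\to\um(\zeta)$. Hence $\omega=\um(\zeta)$.
\end{proof}

We now prove \eqref{goal}. If $\Im\um(x)=0$, Lemma \ref{lem4} shows that
no subsequence of the positive numbers $\Im w_n(z_n)$ is bounded away from
zero. This is \eqref{goal}.

If $\Im\um(x)>0$, we argue by continuity in $\Im z$, a device familiar
from \cite{ESY} and from Lemma 8 of \cite{JPSZ}. The function $\Im\um$ is
positive and continuous on the segment from $x$ to $x+i$, so we can choose
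\begin{equation}\label{eps}
0<\varepsilon<\min_{0\le y\le1}\Im\um(x+iy).
\end{equation}
By (F1) and bounded convergence, $w_n(x_n+i)\to\um(x+i)$. Thus
$\Im w_n(x_n+i)>\varepsilon$ for large $n$. Suppose that
$\Im w_n(z_n)<\varepsilon$ for infinitely many $n$. For all large such
$n$, the intermediate value theorem gives $y_n\in[v_n,1]$ with
\[
\Im w_n(x_n+iy_n)=\varepsilon .
\]
Pass to a subsequence along which $y_n\to y\in[0,1]$. Lemma \ref{lem4}
gives $\Im\um(x+iy)=\varepsilon$, contrary to \eqref{eps}. Therefore
$\Im w_n(z_n)\ge\varepsilon$ for all large $n$, and Lemma \ref{lem4} with
$\zeta_n=z_n$ gives \eqref{goal}. This proves Theorem \ref{th3}. \qed

\end{document}
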